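# Parameter-Dependent Delays in Generalized Linear Contextual Bandits: A Tight Lower Bound for Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchet, Xu and Zhou proved comparable regret bounds for an upper confidence bound (UCB) algorithm and for Thompson sampling in generalized linear contextual bandits with delayed rewards. Their UCB bound allows the unknown delay law to vary with the reward parameter. We show that their Thompson sampling bound cannot be extended in this way, and we determine the price. Suppose that delays are at most $D$ and follow one of $N$ laws, selected by the parameter. For dimension $d$ and delay $D$ above polylogarithmic thresholds, and $T\ge N\max\{D,d^2\}$, the worst-case Bayesian regret of delayed Thompson sampling is $\tilde\Theta(D+d\sqrt{NT})$. The lower bound holds with the correct prior, the correct reward likelihood, and delays that, given the parameter, are iid and independent of the contexts and reward noise. In particular, the regret can be $T/\mathrm{polylog}(T)$ on instances where that of UCB is $\sqrt T\,\mathrm{polylog}(T)$.

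## 1 Introduction

Recommendation engines and clinical trials make many decisions before the outcome of the first one is known. Both main families of contextual bandit algorithms adapt easily to such delays. UCB builds its confidence set from the rewards that have arrived, and Thompson sampling (TS) conditions its prior on them. Experiments suggest that TS copes with delays especially well [3]. Blanchet, Xu and Zhou [2] analyzed delayed versions of both algorithms, called DUCB and DTS. For delays bounded by $D$, they obtained regret $\tilde O(d\sqrt T+\sqrt{DdT})$ for each.

However, the two guarantees are quantified differently. The DUCB bound holds for every pair consisting of a parameter $\theta^*$ and a delay law. The DTS bound averages over $\theta^*$ with the delay law held fixed. In applications the two are likely to be related, since the population that determines which products sell also determines how long a purchase takes.

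One might expect this to be harmless. For each $\theta^*$ the delays are still exogenous, the observed rewards are unbiased, and every reward arrives within $D$ rounds. We show that it can nevertheless make the regret of DTS nearly linear.

### 1.1 Related Work

For optimistic algorithms, Howson, Pike-Burke and Filippi [7] improved the delay term of [2] to an additive $\tilde O(d^{3/2}\mathbb E[D_t])$. For a fixed action set, Schlisselberg, Zhang and Mansour [15] obtained a dimension-free additive term by phased elimination. These bounds hold for each parameter separately.

Several results support the robustness of TS to delays. Wu and Wager [17] treat multi-armed bandits with arbitrary iid delays that are independent of the rewards. Qin and Russo [11] give per-round Bayesian bounds in a Gaussian model with constant delay. Kuang et al. [8] prove frequentist bounds for a Gaussian sampling scheme.

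The closest negative result is due to Hamidi and Bayati [4]. They show that linear TS can fail for $e^{\Omega(d)}$ rounds when its prior or noise model is wrong. They also observe that an adversary who knows $\theta^*$ can attack TS through the action sets. We borrow their idea of accumulating bias over many blocks in favor of an uninformative arm. In our examples, the prior and noise model are correct, and the action sets are iid and independent of $\theta^*$.

In statistics, Rubin's conditions for ignoring a missingness mechanism include its prior independence from the parameter [13]. Robins and Ritov [12] showed that ignoring the mechanism can be disastrous in high dimensions; see also [10]. In their example, data are lost at a rate that depends on the covariates. In our main example no data are lost, and the delays do not depend on the covariates. The distortion arises through the algorithm's own choices.

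Our construction uses random coding and soft covering [5, 6], in the spirit of Wyner's wiretap channel [18].

### 1.2 Our Contributions

First, we construct logistic bandits with $N$ possible iid delay laws on which DTS has Bayesian regret $\Omega(d\sqrt{NT})$ (Theorem 1). The laws all have the same mean, and they are within $o(1)$ of a constant delay in total variation. The result covers the forced exploration period prescribed in [2].

Second, we prove the upper bound $\tau+D+O(d\sqrt{NT}\log T)$, where $\tau$ is the exploration length (Theorem 2). The dependence on $N$, $d$, $D$ and $T$ is therefore tight up to one logarithm. For $N=1$, the delay term $\sqrt{DdT\log T}$ of [2, Corollary 2] becomes $D$. The bound also yields a remedy, which is to withhold every reward for exactly $D$ rounds.

Third, we show that if the delay is a monotone function of the mean reward of the chosen arm, the regret can be $\Omega(2^{d/4}\sqrt T)$ with two arms and an elementary prior (Theorem 3).

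## 2 Problem Setup

We write $x'$ for the transpose, $\|x\|_A=\sqrt{x'Ax}$, and $e_i$ for a basis vector. The letters $c$ and $C$ denote positive constants, universal unless stated otherwise. Set $L=\lceil 2\log_2T\rceil$. In all lower bounds and their supporting lemmas, $T$ exceeds a universal constant.

### 2.1 Generalized Linear Contextual Bandits

**Decision procedure.** A parameter $\theta^*\in\mathbb R^d$ is drawn from a known prior $Q_0$. The contexts $x_t=(x_{t,a})_{a\in[K]}$ are iid and independent of $\theta^*$. In round $t$ the agent sees $x_t$ and chooses one feature $X_t=x_{t,a_t}$. The reward $Y_t$ is drawn from a known exponential family, with density $P_{\theta^*}(\cdot\mid X_t)$ and mean $g(X_t'\theta^*)$.

**Assumption 1.** Rewards lie in $[0,1]$. All features, and all parameters in the support of $Q_0$, have norm at most one. On $[-1,1]$ we have $0<\kappa\le\dot g\le L_g$.

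Our lower bounds use Bernoulli rewards with $g(z)=1/(1+e^{-z})$.

### 2.2 The Delay Model

The reward $Y_t$ arrives at the end of round $t+D_t$.

**Assumption 2.** Given $\theta^*$, the sequence $(D_t)$ is independent of the contexts, the reward noise and the agent's randomization, and $D_t\in\{0,\dots,D\}$. As $\theta^*$ varies, the conditional law of this sequence takes at most $N$ values.

**The algorithm.** DTS [2, Algorithm 2] plays uniformly at random for $\tau$ rounds. In each later round it draws $\tilde\theta_t$ from
$$Q_t(d\theta)\propto Q_0(d\theta)\prod_{v:\,v+D_v<t}P_\theta(Y_v\mid X_v)$$
and plays an arm maximizing $x_{t,a}'\tilde\theta_t$. Ties are broken by a fixed rule.

**Performance criterion.** Let $X_t^*$ be the feature that this rule selects for $\theta^*$. The Bayesian regret is
$$R_T^B=\mathbb E\sum_{t=1}^T\big[g(X_t^{*\prime}\theta^*)-g(X_t'\theta^*)\big].$$

**Remark 1.** The analysis of DTS in [2] follows [14] and identifies $Q_t$ with the conditional law of $\theta^*$ given the history. This is valid when $N=1$, and our results do not contradict that case.

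## 3 A Lower Bound for Delayed Thompson Sampling

Our prior has two classes. In the *true class* a profitable arm exists, and in the *decoy class* an uninformative arm is best. The parameter also contains $m$ pairs of secret bits. In the decoy class all these bits equal one, while in the true class exactly one bit per pair does. If the agent reads precisely the bits that equal one, each pair doubles the odds of the decoy. We use the delay law to make DTS read precisely those bits.

### 3.1 Two Building Blocks

A *block* is a set of coordinates. Let $\nu,\nu'$ be two laws for the entries of $\theta^*$ on a block. Each induces a law on arrays that contain $r$ rewards for every basis vector of the block. Let $\delta_r(\nu,\nu')$ be the total variation distance between these induced laws. Put $n=L^{10}$ and $\varepsilon=L^{-4}$.

**Lemma 1 (Sharp thresholds).** For every real $R\ge9$, there are laws $\nu_R^0,\nu_R^1$ with disjoint supports in $\{R^{-1/2},3R^{-1/2}\}^n$ such that
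$$\delta_{\lfloor(1-\varepsilon)R\rfloor}(\nu_R^0,\nu_R^1)\le T^{-5},\qquad \delta_{\lceil(1+\varepsilon)R\rceil}(\nu_R^0,\nu_R^1)\ge1-T^{-5}.$$

Since $g(-z)=1-g(z)$, the same holds after negating all entries.

Regret will be incurred on a separate block. A *payoff block with budget $R_0$ and gap $\Delta$* consists of a list of $M$ unit features and two laws $\pi_+,\pi_-$, supported on $\|\theta\|^2\le1/2$, with two properties.

- **(P1)** Under $\pi_-$, every listed feature has $x'\theta<0$. Under $\pi_+$, some listed feature has $x'\theta\ge\Delta$.
- **(P2)** For every sequential experiment drawing at most $R_0$ rewards of the listed features, the laws of its transcript under $\pi_+$ and $\pi_-$ are within $1/16$ in total variation.

**Lemma 2 (Payoff blocks).** Let $1\le R_0\le T$ be an integer.

1. There is a one-dimensional payoff block with $M=1$ and $\Delta=1/(8\sqrt{R_0})$.
2. If $L^{11}\le h\le\sqrt{R_0}$, there is an $(h+1)$-dimensional payoff block with $\Delta=ch/\sqrt{R_0}$. Its features satisfy $M^{-1}\sum xx'\succeq I/(4h)$.

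### 3.2 The Instance

Let $N\ge16$, $L^{50}\le D\le T/N$ and $\tau\le4D$. Set
$$m=\lfloor\log_2N\rfloor,\qquad J=2m\le L,\qquad p=\frac1{2L},\qquad R_0=\lfloor4T/2^m\rfloor .$$
The coordinates are divided into a payoff block with budget $R_0$ and $J$ *gadgets*. Each gadget consists of a *clock block* and a *data block*, both of size $n$.

**Contexts.** With probability $1/2$ the context has type $0$ and offers the $M$ payoff features. Otherwise its type is a uniformly chosen gadget coordinate $i$, and it offers $M$ copies of $e_i$. Each such type has probability $q=1/(4Jn)$. Every context also offers $K-M$ *null arms* with feature $0$, where $K=L^{30}M$. If $\tau=0$, we may take $K=2M$ instead.

**Classes and secrets.** Let
$$\mathcal S=\{s\in\{0,1\}^J:\ s_{2j-1}+s_{2j}=1\text{ for all }j\le m\}.$$
The prior draws a uniform class $b\in\{+,-\}$ and draws the payoff block from $\pi_b$. If $b=+$, the secret $s$ is uniform on $\mathcal S$. If $b=-$, it is the all-ones vector $\mathbf 1$. Independently, each gadget has a *switch* that is on with probability $p$. All blocks are independent given the class, the secret and the switches.

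**Delay laws.** Put $\rho=L^{-24}$, $W=\lfloor D/(3L)\rfloor$ and $t_k=2kW$. For each $k\le J$, the law $F_s$ places

- mass $2\rho$ at $t_k$, if $s_k=1$;
- mass $\rho$ at each of $t_k-W$ and $t_k+W$, if $s_k=0$.

The remaining mass is at $D$. All these laws have the same mean.

Let $H_s(u)=\mathbb E_{F_s}(u-D_1)_+$. For integer $u$, this is the expected number of rewards from $u$ consecutive rounds that arrive by the end of the last one. For $0\le u\le D$,
$$H_s(u)=H_{\mathbf 1}(u)+\rho\sum_{k:s_k=0}(W-|u-t_k|)_+ .\tag{1}$$

**Gadgets.** Define
$$\ell_k=H_{\mathbf 1}(t_k)+\rho W/2,\qquad R_k=q\ell_k,\qquad R_k'=qpt_k .$$
The blocks of gadget $k$ are drawn as follows.

| Switch | Clock block | Data block |
|---|---|---|
| on | a draw from $\nu^1_{R_k}$ | all entries equal $(R_k')^{-1/2}$ |
| off | a draw from $\nu^0_{R_k}$ | the negative of a draw from $\nu^{s_k}_{R_k'}$ |

If $b=+$ and all switches are off, the delays are iid with law $F_s$. Otherwise they are iid with law $F_{s^\circ}$, for one fixed $s^\circ\in\mathcal S$. Because the relevant supports are disjoint, the delay law is a function of $\theta^*$. It takes at most $2^m\le N$ values.

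### 3.3 Preliminary Analysis

For $s\in\mathcal S$, let $\mathbb P_s$ denote probability given that $b=+$, the secret is $s$, and all switches are off. Consider the rewards from gadget $k$ received before round $t$. Let $\Phi_{k,t}$ be their marginal likelihood when the gadget's secret bit is $0$, divided by their marginal likelihood when it is $1$.

**Proposition 1 (DTS reads only the ones).** For each $s\in\mathcal S$, with $\mathbb P_s$-probability $1-O(1/L)$, the following holds for all $k$ and all $\tau+2D<t\le T$:
$$\Phi_{k,t}\le L^{-2}\ \text{ if }s_k=1,\qquad \Phi_{k,t}\le1+2L^{-2}\ \text{ if }s_k=0.\tag{2}$$

The mechanism is as follows. Clock entries are positive, so DTS samples them at every opportunity. It samples the data block of gadget $k$ with probability about $p$ until the clock reveals that the switch is off. This happens when $H_s$ reaches $\ell_k$, which by (1) is slightly after $t_k$ if $s_k=1$ and slightly before $t_k$ if $s_k=0$. The final sample size of the data block thus lies just above or just below its threshold $R_k'$.

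**Proposition 2 (The decoy wins).** If (2) holds with $\mathbb P_s$-probability $1-O(1/L)$ for every $s\in\mathcal S$, then $R_T^B\ge\Delta T/320$.

Under (2), the odds of the true class are $O(2^{-m})$. DTS then tries the payoff features too rarely to correct its mistake. Full proofs are in Appendix C.

### 3.4 Regret Bounds

**Theorem 1.** Let $N\ge16$ and $L^{50}\le D\le T/N$. There are logistic instances satisfying Assumptions 1–2, with delays iid given $\theta^*$, on which DTS obeys the following bounds for every $\tau\le4D$.

1. On an instance with $d\le3L^{11}$ and $K=L^{30}$,
$$R_T^B\ge c\sqrt{NT}.$$
For $\tau=0$, one can take $K=2$.
2. For every $d$ with $L^{12}\le d\le\sqrt{T/N}$, on an instance of dimension $d$ with $K=e^{O(d)}$,
$$R_T^B\ge c\,d\sqrt{NT}.$$

**Remark 2.** The instances satisfy the diversity condition of [2], namely $\mathbb E[K^{-1}\sum_ax_{t,a}x_{t,a}']\succeq\sigma_0^2I$, with $\sigma_0^{-2}\le8dL^{30}$. At confidence level $1-1/T$, the exploration length given by the proofs in [2] is at most $2D+O((d+\log T)\sigma_0^{-4})$. Theorem 1 covers this choice whenever $D\ge d^3L^{61}$.

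Taking $D=L^{100}$ and $N=\lfloor T/D\rfloor$ in part 1 gives the following.

**Corollary 1.** There is an instance with $d$, $K$, $D$ and $1/\sigma_0$ polylogarithmic in $T$ on which DTS has $R_T^B\ge cT/L^{50}$.

On this instance, the DUCB bound [2, Proposition 2] applies to each $\theta^*$. Averaging it over the prior gives regret $\sqrt T\,\mathrm{polylog}(T)$.

## 4 A Matching Upper Bound

**Theorem 2.** Under Assumptions 1–2, for every prior and every $T\ge2$, DTS satisfies
$$R_T^B\le\tau+D+C\,d\sqrt{NT}\log T,$$
where $C$ depends only on $L_g$ and $\kappa$.

The delays may be arbitrarily dependent over time, and no diversity condition is needed. The proof bounds the second moment of the regret under each fixed delay law and then applies Cauchy–Schwarz across the $N$ laws. It combines the confidence-set method of [14] with probability matching across the delay window, in the spirit of [11]. Related tail bounds for TS without delays are studied in [16].

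The term $D$ is necessary for any algorithm: take $\theta^*=\pm e_1$, arms $e_1$ and $0$, and constant delay $D$. We obtain two consequences.

**Corollary 2.** In the range of Theorem 1(2), the worst-case Bayesian regret of DTS over logistic instances satisfying Assumptions 1–2 lies between
$$c\big(D+d\sqrt{NT}\big)\quad\text{and}\quad C\big(D+d\sqrt{NT}\log T\big).$$

**Corollary 3 (Waiting repairs DTS).** Suppose that Assumption 1 holds and that all delays are at most a known $D$. If each reward is passed to DTS exactly $D$ rounds after its action, then $R_T^B\le\tau+D+Cd\sqrt T\log T$, however the delays are generated.

Indeed, the modified algorithm faces a constant delay, so $N=1$. On the instance of Corollary 1, using rewards later reduces the regret from nearly $T$ to nearly $\sqrt T$.

## 5 Extension: Arm-Dependent Delays

Delays that depend on the arm but not on the realized reward are benign for frequentist algorithms [9, 15]. For DTS they allow a much simpler example, which needs no codes.

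**Theorem 3.** Let $m\ge4$ and $L^{16}\le D\le T/2^m$. There is a logistic instance satisfying Assumption 1, with $K=2$, $d=2m+1$ and delays
$$D_t=D\cdot\mathbb I\{X_t'\theta^*>-1/L\},$$
on which DTS with $\tau=0$ has $R_T^B\ge c\,2^{d/4}\sqrt T$.

Here each gadget is a single coordinate. A slowly reporting coordinate is sampled many times before DTS learns to avoid it, and these samples reveal its secret bit. A promptly reporting coordinate is abandoned before its bit can be read.

## 6 Conclusion

The guarantees for DUCB and DTS are comparable when the delay law is independent of the reward parameter. If that law can take $N$ values depending on the parameter, DUCB is unaffected, while the leading term for DTS grows by a factor $\sqrt N$ in the worst case. Equalizing the delays removes this factor.

Our bounds differ by a factor $\log T$, and we have not optimized the powers of $L$. The priors are built for the purpose, and we do not know whether a comparable failure occurs with Gaussian priors.

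## Appendix A: Table of Parameters

| Notation | Meaning |
|---|---|
| $N$, $D$ | number of delay laws, largest delay |
| $J=2m$, $n=L^{10}$ | number of gadgets, block length |
| $\varepsilon=L^{-4}$ | relative width of a threshold |
| $p=1/(2L)$ | prior probability that a switch is on |
| $q=1/(4Jn)$ | probability of each gadget type |
| $\rho=L^{-24}$, $W=\lfloor D/(3L)\rfloor$ | mass and spacing of the early delays |
| $R_k$, $R_k'$ | clock and data thresholds |
| $R_0$, $\Delta$, $M$ | budget, gap and number of features of the payoff block |

## Appendix B: Auxiliary Results

**Chernoff bound.** Let $X$ be a sum of independent indicators and let $0<\eta\le1$. If $\mathbb EX\le\mu$, then $\mathbb P(X>(1+\eta)\mu)\le e^{-\eta^2\mu/3}$. If $\mathbb EX\ge\mu$, the same bound holds for $\mathbb P(X<(1-\eta)\mu)$.

**Logistic divergences.** Let $\psi(z)=\log(1+e^z)$. On $[-1,1]$ we have $1/6\le\ddot\psi=\dot g\le1/4$. Hence the divergence and Bhattacharyya coefficient of Bernoulli laws with logits $z_1,z_2\in[-1,1]$ satisfy
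$$\mathrm{KL}\le\frac{(z_1-z_2)^2}{8},\qquad e^{-(z_1-z_2)^2/32}\le\mathrm{BC}\le e^{-(z_1-z_2)^2/48}.\tag{3}$$
We also use $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $1-\mathrm{TV}\le\mathrm{BC}$.

**Self-normalized bounds** [1, Theorem 1 and Lemma 11]. Let $V_u=I+\sum_{v<u}X_vX_v'$ and $S_u=\sum_{v<u}(Y_v-g(X_v'\theta^*))X_v$. Under Assumption 1,
$$\sum_{u\le T}\|X_u\|^2_{V_u^{-1}}\le2d\log(1+T/d).\tag{4}$$
With probability at least $1-1/T$, for all $u\le T$,
$$\|S_u\|^2_{V_u^{-1}}\le\tfrac14\big(d\log(1+T/d)+2\log T\big).\tag{5}$$

**Likelihood ratios along the run.** Fix a block whose law under $\mathbb P_s$ is $\nu$, and let $\nu'$ be another law. Let $Z_t$ be the marginal likelihood ratio of $\nu'$ to $\nu$ for the block's rewards received before round $t$. Let $n_{i,t}$ be the number of rewards of $e_i$ received by then.

**Lemma 3.** With $i$ ranging over the block and $t\le T$:

- (a) $\mathbb P_s(\exists t:Z_t\ge x)\le1/x$.
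- (b) $\mathbb P_s(\exists t:\max_in_{i,t}\le r,\ |Z_t-1|\ge x)\le2\delta_r(\nu,\nu')/x$.
- (c) For $x\le1$, $\mathbb P_s(\exists t:\min_in_{i,t}\ge r,\ Z_t\ge x)\le(1-\delta_r(\nu,\nu'))/x$.

For the payoff block with $\nu'=\pi_-$, part (b) holds with $1/16$ in place of $\delta_r$, the count condition being that at most $R_0$ rewards of the block have arrived.

*Proof.* Nothing depends on a reward before it arrives, so we may generate it on arrival. For a gadget coordinate $i$, attach a sequence of iid Bernoulli$(g(\theta_i^*))$ variables and read it in order of arrival.

Let $\Xi$ collect the contexts, the delays, the agent's randomization, and the parameters and reward noise outside the block. Under $\mathbb P_s$, it is independent of the block. Define $\mathbb P'$ by replacing $\nu$ with $\nu'$, keeping the law of $\Xi$ and the algorithm unchanged.

Given $\Xi$, the feature and arrival time of the block's next reward are determined by its earlier rewards. Thus $Z_t=d\mathbb P'/d\mathbb P_s$ on the $\sigma$-field generated by $\Xi$ and the block's rewards received before round $t$. The same identity holds at bounded stopping times.

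(a) If $E$ is the event in question, stopping at its first occurrence gives $x\mathbb P_s(E)\le\mathbb P'(E)\le1$.

(b) Let $E$ be the event that $Z_t\ge1+x$ at some time satisfying the count condition. Stopping gives $x\mathbb P_s(E)\le\mathbb P'(E)-\mathbb P_s(E)$. The right side is at most $\delta_r$, because $E$ depends only on $\Xi$ and the first $r$ entries of each sequence. For the payoff block, use (P2) instead. The event with $Z_t\le1-x$ is treated in the same way.

(c) Choose an event $S$ of the first $r$ entries with $\mathbb P_s(S^c)+\mathbb P'(S)=1-\delta_r$. When the event $E$ in question first occurs, all these entries have been read. Hence $x\mathbb P_s(E\cap S)\le\mathbb P'(S)$, and $\mathbb P_s(E)\le\mathbb P_s(S^c)+\mathbb P'(S)/x\le(1-\delta_r)/x$. ∎

## Appendix C: Missing Proofs

### Proof of Lemma 1

Put $a=R^{-1/2}$, $r_-=\lfloor(1-\varepsilon)R\rfloor$ and $r_+=\lceil(1+\varepsilon)R\rceil\le2R$. Let $\vartheta$ be uniform on $\{a,3a\}^n$, and let $y$ be an array of $r\le2R$ rewards per coordinate. Write $\bar P$ for the marginal law of $y$, and set $\imath_r(\vartheta,y)=\log(P_\vartheta(y)/\bar P(y))$. Its mean is $n\mathcal I_r$, where $\mathcal I_r$ is the mutual information for one coordinate.

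*Growth.* Let $\lambda$ be the posterior probability that $\vartheta_1=a$ after $r$ rewards. By (3),
$$\mathbb E\sqrt{\lambda(1-\lambda)}=\tfrac12\mathrm{BC}^r\ge\tfrac12e^{-1/4}.$$
The chain rule and Pinsker's inequality give
$$\mathcal I_{r+1}-\mathcal I_r\ge2\big(g(3a)-g(a)\big)^2\,\mathbb E[\lambda(1-\lambda)]\ge a^2/30 .$$
Hence $\mathcal I_{r_+}-\mathcal I_{r_-}\ge\varepsilon/15$. With $x=\varepsilon n/100$, there is therefore an integer $M_0$ such that
$$n\mathcal I_{r_-}+3x\le\log M_0\le n\mathcal I_{r_+}-3x.$$

*Concentration.* Changing one reward changes $\imath_r$ by at most $2a$. Also, $\mathbb E[\imath_r\mid\vartheta]$ is a sum of $n$ independent variables in $[0,\log2]$. The inequalities of McDiarmid and Hoeffding yield
$$\mathbb P(|\imath_r-n\mathcal I_r|>2x)\le\zeta:=4e^{-x^2/(4n)}=4e^{-cL^2}.$$

*The code.* Let $\nu^0$ be the uniform law. Let $\nu^1$ be the empirical law of $M_0$ independent uniform points $\vartheta^j$.

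For $r=r_+$, consider the event $\max_j\imath_r(\vartheta^j,y)\ge\log M_0+x$. Under $\nu^0$ it has probability at most $e^{-x}$, by Markov's inequality and a union bound. Under $\nu^1$ its probability, averaged over the code, is at least $1-\zeta$. So $\mathbb E(1-\delta_{r_+})\le e^{-x}+\zeta$.

For $r=r_-$, the likelihood ratio is $M_0^{-1}\sum_je^{\imath_r(\vartheta^j,y)}$, which has mean one over the code for each $y$. Split each summand according to whether $\imath_r\le\log M_0-x$. The truncated part has variance at most $e^{-x}$. The remainder has mean at most $\zeta$ after averaging over $y\sim\bar P$. So $\mathbb E\delta_{r_-}\le\frac12e^{-x/2}+\zeta$.

Fix a code with $\delta_{r_-}+1-\delta_{r_+}\le T^{-6}$. By data processing, $\mathrm{TV}(\nu^0,\nu^1)\ge1-T^{-6}$, so some set $E$ satisfies $\nu^0(E)+\nu^1(E^c)\le T^{-6}$. Condition $\nu^0$ on $E^c$ and $\nu^1$ on $E$. The supports become disjoint, and each $\delta_r$ changes by at most $T^{-6}$. ∎

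### Proof of Lemma 2

For part 1, take the feature $1$ and the parameters $\pm\Delta$. By (3), the total variation distance is at most $\Delta\sqrt{R_0}/2=1/16$.

For part 2, let $c_0=1/2000$ and $\eta=c_0\sqrt{h/R_0}$. For $z\in\{\pm1\}^h$ and $\vartheta\in\{\pm\eta\}^h$, use
$$x_z=\big(z/\sqrt{2h},\ 1/\sqrt2\big),\qquad\theta=\big(\vartheta,\ -\eta\sqrt h/2\big).$$
Then $\|\theta\|^2\le1/2$ and $x_z'\theta=(z'\vartheta-\eta h/2)/\sqrt{2h}$. Let $\pi$ be the uniform law of $\vartheta$.

By convexity, it suffices to consider deterministic experiments with exactly $R_0$ draws. Over all such experiments there are at most $2^{(h+1)R_0}$ transcripts $w$. Let $f_w$ be the density of the posterior given $w$ with respect to $\pi$. It depends only on $w$. Call $w$ *flat* if $\max f_w\le e^{h/64}$.

*Most transcripts are flat.* Fix any experiment and draw $\vartheta^*\sim\pi$. Flipping one coordinate changes each logit by $2\eta/\sqrt{2h}$. Independence of the coordinates, convexity of KL and (3) give
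$$\mathbb E\log f_w(\vartheta^*)=I(\vartheta^*;w)\le\sum_iI(\vartheta_i^*;w\mid\vartheta^*_{-i})\le R_0\eta^2/4 .$$
Let $S$ be the gradient in $\vartheta$ of the log-likelihood at $\vartheta^*$. It is a sum of martingale differences, so $\mathbb E\|S\|^2\le R_0/8$. By concavity of the log-likelihood,
$$\mathbb E\max\log f_w\le R_0\eta^2/4+2\eta\sqrt h\sqrt{R_0/8}\le c_0h.$$
Since $\max\log f_w\ge0$, the transcript fails to be flat with probability at most $64c_0=0.032$.

*The code.* Draw $M=\lceil e^{h/16}\rceil$ independent uniform sign vectors $z^j$. List the features $x_{z^j}$, and let $\pi_+$ be the empirical law of the points $\eta z^j$. For each flat $w$, Hoeffding's inequality gives
$$\mathbb P\Big(\int f_w\,d\pi_+<0.99\Big)\le\exp(-2\cdot10^{-4}e^{h/32}).$$
A union bound shows that, with probability $1-o(1)$, this happens for no flat $w$. Since $\mathbb E\,x_zx_z'\succeq I/(2h)$, entrywise Hoeffding bounds also give the required second-moment matrix with probability $1-o(1)$. Fix a code with both properties.

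The integral $\int f_w\,d\pi_+$ is the likelihood ratio of $w$ under $\pi_+$ and $\pi$. So for every experiment, these two transcript laws are within $0.01+0.032$.

Let $\pi_-$ be $\pi$ conditioned on $\max_jz^{j\prime}\vartheta<\eta h/2$. This event has probability at least $1-Me^{-h/8}\ge0.99$. The distance in (P2) is therefore at most $0.052<1/16$. Property (P1) holds with $\Delta=\eta\sqrt{h/8}=c_0h/\sqrt{8R_0}$. ∎

### Proof of Proposition 1

We implement DTS with iid uniform variables $U_t$. In round $t>\tau$, it plays a non-null arm exactly when $U_t$ is at most the $Q_t$-probability that such an arm is optimal. This probability is one for a clock type. For a data type it is the probability that the switch is on, and for type $0$ it is $Q_t(b=+)$. We call round $\tau+1+u$ *time $u$*.

**Step 0: scales.** Let $R_{\min}=q\rho W/2$. Since $W\ge D/(4L)$ and $\ell_k\le2L\rho t_k$,
$$R_{\min}\ge\frac{qD}{8L^{25}}\ge\frac{L^{14}}{32},\qquad R_{\min}\le R_k\le4L^2\rho R_k' .\tag{6}$$
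Every Chernoff bound in this proof thus fails with probability at most $e^{-cL^6}$, and we take a union bound over all coordinates.

Define $u_k$ by $H_s(u_k)=\ell_k$. By (1), $H_s(t_k)=\ell_k-\rho W/2$ if $s_k=1$, and $H_s(t_k)=\ell_k+\rho W/2$ if $s_k=0$. The slope of $H_s$ on $[0,D]$ is at most $2L\rho$, and after $t_k$ it is at least $2\rho$ when $s_k=1$. Also $H_s(W)=0$ and $t_k\le2LW$. It follows that $W\le u_k\le t_k+W/4$ and
$$u_k\ge\Big(1+\frac1{8L^2}\Big)t_k\ \text{ if }s_k=1,\qquad u_k\le\Big(1-\frac1{8L^2}\Big)t_k\ \text{ if }s_k=0.\tag{7}$$
Put $u_k^-=\lfloor(1-3\varepsilon)u_k\rfloor$ and $u_k^+=\lceil(1+3\varepsilon)u_k\rceil\le D$.

**Step 1: arrivals.** The number of exploration rounds that play $e_i$ has mean $\tau qM/K\le32\varepsilon R_{\min}/L$. By the Chernoff bound, it is at most $\varepsilon R_{\min}$.

Let $\chi_i(u)$ count the rounds after exploration that have type $i$ and whose rewards arrive before time $u$. This is a sum of independent indicators with mean $qH_s(u)$. Since $H_s$ is convex and $H_s(0)=0$,
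$$qH_s(u_k^-)\le(1-3\varepsilon)R_k,\qquad qH_s(u_k^+)\ge(1+3\varepsilon)R_k .$$
The Chernoff bound gives $\chi_i(u_k^-)\le(1-2\varepsilon)R_k$ and $\chi_i(u_k^+)\ge(1+\varepsilon)R_k$. Consequently:

- Up to time $u_k^-$, every coordinate of gadget $k$ has received at most $(1-\varepsilon)R_k$ rewards.
- From time $u_k^+$ on, every clock coordinate of gadget $k$ has received at least $(1+\varepsilon)R_k$ rewards.

**Step 2: likelihood ratios.** Fix $k$ and suppress the time index. We use three likelihood ratios, each taken against the true law of its block under $\mathbb P_s$:

- $A$, for the clock block with the switch on;
- $G$, for the data block with the switch on;
- $B$, for the data block with the switch off and the opposite secret bit.

For $G$, the logits differ by at most $4(R_k')^{-1/2}$. By (3), convexity and (6), $\delta_{\lfloor R_k\rfloor}\le\sqrt{nR_k/R_k'}\le2L^{-6}$. For $A$ and $B$ we use Lemma 1. Lemma 3 and Step 1 now give the following, except with probability $O(L^{-2})$.

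1. $|A-1|\le\varepsilon$ and $|G-1|\le\varepsilon$ at times $u\le u_k^-$.
2. $A\le T^{-4}$ and $G\le T$ at times $u\ge u_k^+$.
3. $|B-1|\le\varepsilon$ whenever all data counts are at most $(1-\varepsilon)R_k'$.
4. $B\le T^{-4}$ whenever all data counts are at least $(1+\varepsilon)R_k'$.

Over all gadgets, the failure probability is $O(1/L)$.

Let $\omega=p/(1-p)$. Up to a common factor, the marginal likelihood of the gadget is
$$1+\omega AG\ \text{ for the true bit},\qquad B+\omega AG\ \text{ for the opposite bit}.\tag{8}$$
Given its bit, the gadget is independent of all other variables under $Q_t$. So the posterior probability that its switch is on is a convex combination of
$$\frac{\omega AG}{1+\omega AG}\qquad\text{and}\qquad\frac{\omega AG}{B+\omega AG}.$$
At times $u\le u_k^-$, it therefore lies in $[(1-4\varepsilon)p,(1+4\varepsilon)p]$. At times $u\ge u_k^+$, we have $\omega AG\le T^{-3}/2$, and the probability is at most $T^{-3}$ provided $B\ge1/2$.

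**Step 3: the case $s_k=1$.** A data coordinate is played at every time $u\le u_k^-$ at which its type occurs and $U_t\le(1-4\varepsilon)p$. By (7), the expected number of such times is at least
$$(1-7\varepsilon)qpu_k\ge(1+3\varepsilon)R_k'.$$
By the Chernoff bound, there are at least $(1+\varepsilon)R_k'$ of them. All their rewards are available in rounds $t>\tau+2D$. In these rounds, (8) gives $\Phi_{k,t}\le B+\omega AG\le T^{-3}$.

**Step 4: the case $s_k=0$.** Define
$$\bar p(u)=\begin{cases}(1+4\varepsilon)p,&u\le u_k^-,\\ 1,&u_k^-<u<u_k^+,\\ T^{-3},&u\ge u_k^+.\end{cases}$$
Call time $u$ *eligible* if its uniform variable is at most $\bar p(u)$. For each data coordinate, the number of eligible times of its type is a sum of independent indicators. By (7), its mean is at most
$$q\big[(1+4\varepsilon)p(u_k+1)+6\varepsilon u_k+2\big]\le(1+13L^{-3})qpu_k\le(1-3\varepsilon)R_k'.$$
By the Chernoff bound, this number is at most $(1-2\varepsilon)R_k'$.

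We claim that after exploration the data block is played only at eligible times. Suppose that this holds before time $u$. Then every data count, including exploration, is at most $(1-\varepsilon)R_k'$, so $|B-1|\le\varepsilon$. By Step 2, the switch has posterior probability at most $\bar p(u)$. This proves the claim at time $u$.

Hence $B\ge1-\varepsilon$ throughout, and (8) gives $\Phi_{k,t}\le1/(1-\varepsilon)\le1+2L^{-2}$. ∎

### Proof of Proposition 2

Let $Z_t$ be the likelihood ratio of $\pi_-$ to $\pi_+$ on the payoff block. The likelihood factorizes over blocks, and null arms contribute a constant. Therefore
$$\frac{Q_t(b=+)}{Q_t(b=-)}=\frac{2^{-m}}{Z_t}\prod_{j=1}^m\big(\Phi_{2j-1,t}+\Phi_{2j,t}\big).$$
Under (2), the product is at most $(1+3L^{-2})^m\le2$ for $t>\tau+2D$. By Lemma 3, with $\mathbb P_s$-probability at least $3/4$, we have $Z_t\ge1/2$ whenever at most $R_0$ payoff rewards have arrived. When both bounds apply, $Q_t(b=+)\le2^{2-m}$.

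Mark a round of type $0$ if one of the following holds:

- $t\le\tau$ and a non-null arm is played;
- $\tau<t\le\tau+2D$;
- $t>\tau+2D$ and $U_t\le2^{2-m}$.

The marks are independent. Since $\tau M/K\le D\le T/2^m$, their expected number is at most
$$\tfrac12\big(3D+4T/2^m\big)\le3.5\,T/2^m .$$
With probability $1-o(1)$, at most $R_0$ rounds are marked and at least $0.4T$ rounds have type $0$.

On these events, every play of a payoff feature is marked. Indeed, if this holds before a round $t>\tau+2D$, then at most $R_0$ payoff rewards have arrived, so $Q_t(b=+)\le2^{2-m}$ and it holds in round $t$ too.

Since $m\ge4$, we have $R_0\le T/4$. Thus, with $\mathbb P_s$-probability at least $1/2$, DTS plays a null arm in at least $0.15T$ rounds of type $0$. Each such round costs at least $g(\Delta)-g(0)\ge\Delta/6$.

The prior probability that $b=+$ and all switches are off is $\frac12(1-p)^J\ge\frac14$. Regret is nonnegative in every round, so
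$$R_T^B\ge\tfrac14\cdot\tfrac12\cdot0.15T\cdot\Delta/6=\Delta T/320.\qquad∎$$

### Proof of Theorem 1

By (6), the gadgets contribute at most $18Jn/R_{\min}\le1/2$ to $\|\theta\|^2$. So Assumption 1 holds. Assumption 2 was checked in Section 3.2. Note that $T/N\le R_0\le8T/N$.

For part 1, use the payoff block of Lemma 2(1), so that $d=2Jn+1\le3L^{11}$. For part 2, use Lemma 2(2) with $h=d-2Jn-1\ge d/2$. Propositions 1 and 2 give the stated bounds. ∎

### Proof of Theorem 2

Let $\mathrm{reg}_t$ be the regret in round $t$, and let $\mathcal R=\sum_{t>\tau+D}\mathrm{reg}_t$. Partition the parameter space into at most $N$ sets $\Theta_j$ according to the delay law. Let $\mathbb E_j$ refer to the model in which $\theta^*\sim Q_0$ and the delays follow the $j$-th law regardless of $\theta^*$. Two applications of Cauchy–Schwarz give
$$\mathbb E\mathcal R=\sum_j\mathbb E_j\big[\mathcal R\,\mathbb I\{\theta^*\in\Theta_j\}\big]\le\sum_j\sqrt{Q_0(\Theta_j)\,\mathbb E_j\mathcal R^2}\le\sqrt{N\max_j\mathbb E_j\mathcal R^2}.\tag{9}$$

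Fix $j$. Let $\mathcal H_t$ be generated by all delays, the contexts up to round $t$, the earlier actions, and the rewards received before round $t$. In model $j$, the variables $\theta^*$ and $\tilde\theta_t$ have the same conditional law given $\mathcal H_t$ for $t>\tau$.

*Confidence sets.* Let $\hat\theta_u$ maximize the likelihood of rounds $v<u$ over the unit ball, and put $e=\hat\theta_u-\theta^*$. First-order optimality and $\|e\|\le2$ give
$$\kappa\big(\|e\|_{V_u}^2-4\big)\le S_u'e\le\|S_u\|_{V_u^{-1}}\|e\|_{V_u}.$$
By (5), $\|\hat\theta_u-\theta^*\|_{V_u}\le\beta:=C\sqrt{d\log T}$ with probability at least $1-1/T$.

Fix $t>\tau+D$ and put $u=t-D$. All rewards from rounds $v<u$ have arrived before round $t$, so $\hat\theta_u$ and $V_u$ are $\mathcal H_t$-measurable. Hence $\|\hat\theta_u-\tilde\theta_t\|_{V_u}\le\beta$ also holds with probability at least $1-1/T$. On both events,
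$$\mathrm{reg}_t\le L_g(X_t^*-X_t)'(\theta^*-\tilde\theta_t)\le2L_g\beta\big(\|X_t^*\|_{V_u^{-1}}+\|X_t\|_{V_u^{-1}}\big).$$

*Crossing the delay window.* We have
$$\mathbb E_j\|X_t\|^2_{V_u^{-1}}=\mathbb E_j\|X_t^*\|^2_{V_u^{-1}}=\mathbb E_j\|X_u^*\|^2_{V_u^{-1}}=\mathbb E_j\|X_u\|^2_{V_u^{-1}}.$$
The outer equalities are probability matching in rounds $t$ and $u>\tau$. The middle one holds because $x_t$ and $x_u$ have the same law and each is independent of $(\theta^*,V_u)$. Therefore
$$\mathbb E_j\,\mathrm{reg}_t^2\le\frac2T+16L_g^2\beta^2\,\mathbb E_j\|X_u\|^2_{V_u^{-1}}.$$
By (4), $\mathbb E_j\mathcal R^2\le T\sum_{t>\tau+D}\mathbb E_j\,\mathrm{reg}_t^2\le Cd^2T\log^2T$. Substitute this in (9), and bound the regret of the first $\tau+D$ rounds by $\tau+D$. ∎

### Proof of Theorem 3

Keep the contexts, classes, secrets and switches of Section 3.2, with $K=2$ and the payoff block of Lemma 2(1). Replace gadget $k$ by a single coordinate,
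$$\theta_k=\begin{cases}1/L,&\text{if the switch is on},\\ -1/L+s_kL^{-6},&\text{if it is off}.\end{cases}$$
Now $q=1/(2J)$, $d=2m+1$ and $\|\theta\|\le1$.

Under $\mathbb P_s$, the delay is a fixed function of the feature played. Lemma 3 holds with the same proof, keeping this function fixed under $\mathbb P'$. The proof of Proposition 2 is unchanged, and (8) holds with $A=1$. It remains to verify (2).

By (3) and Lemma 3, the following hold for gadget $k$, except with probability $O(L^{-2})$.

- Once $L^4$ rewards have arrived, $G\le T^{-4}$. Here $1-\delta_{L^4}\le e^{-L^2/48}$.
- While at most $L^4$ rewards have arrived, $|B-1|\le L^{-2}$. Here $\delta_{L^4}\le L^{-4}/4$.
- Once $L^{14}/8$ rewards have arrived, $B\le T^{-4}$. Here $1-\delta_{\lceil L^{14}/8\rceil}\le e^{-L^2/384}$.

We may also assume that $U_t>T^{-4}$ for all $t$, which fails with probability at most $T^{-3}$.

If $s_k=0$, the rewards of $e_k$ are not delayed. If their number reaches $L^4$, the switch has posterior probability at most $T^{-4}$, and $e_k$ is never played again. So $B\ge1-L^{-2}$ throughout, and $\Phi_{k,t}\le1+2L^{-2}$.

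If $s_k=1$, no reward of $e_k$ arrives during the first $D$ rounds. In these rounds the switch has posterior probability exactly $p$. By the Chernoff bound, $e_k$ is played at least $qpD/2\ge L^{14}/8$ times in them. For $t>2D$ all these rewards have arrived, so $\Phi_{k,t}\le B+\omega G\le2T^{-4}$.

This proves (2). Proposition 2 gives $R_T^B\ge c\sqrt{2^mT}$, which is the claim since $d=2m+1$. ∎
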